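# On Phase Transition Unbiased Estimation: Counterexamples and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching an estimator with its average over simulated samples is a common way to reduce its bias. The main theorem of Guerrier, Karemera, Orso and Victoria-Feser (2019) states that the resulting estimator is consistent and, beyond a finite sample size, exactly unbiased. We show that this theorem is false, so that no proof of it at full strength exists. The sample mean in a one-parameter scale model meets all its assumptions, yet matching with $H$ simulated samples of size $n$ gives a bias of at least $1/(18nH)$ for every $n$ and $H$. We then give short proofs of what can be retained. Consistency follows from one inequality when the assumptions hold uniformly, and it can fail otherwise. Exact unbiasedness is replaced by a finite sample bound whose constants do not depend on the dimension and whose two terms are each attained up to a constant factor. Finally, in logistic regression, with or without a random intercept, every estimator fails to be unbiased at almost every parameter value.

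*Keywords:* Finite sample bias, Iterative bootstrap, Indirect inference, Stability, Logistic regression.

## 1. Introduction

The bias of an estimator is seldom available in closed form, but in a parametric model it can be simulated. Indirect inference (Gouriéroux et al., 1993) and the Iterative Bootstrap (IB) of Kuk (1995) exploit this by selecting the parameter at which the simulated average of an initial estimator equals its observed value. Guerrier et al. (2019), henceforth GKOV, call the result the IB-estimator and study it through the following notion.

**Definition 1** (GKOV). An estimator $\hat\theta$ of $\theta_0$ is *Phase Transition (PT) unbiased* if $\mathbb E[\hat\theta]=\theta_0$ for all sufficiently large sample sizes $n$.

Their main result, Theorem 2, asserts that the IB-estimator is consistent and PT-unbiased for every number $H$ of simulated samples, even when the dimension $p$ grows with $n$. Exact unbiasedness for finite $H$ is stated again in Guerrier et al. (2020a, Theorem 1) and, for affine bias functions, in Guerrier et al. (2020b, Theorem 1).

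Other work points to a small but nonzero bias. Gouriéroux et al. (2000) and Forneron and Ng (2018) derive second order expansions in fixed dimension, in which finitely many simulations leave a bias term. Zhang et al. (2022) replace the simulated average by the exact expectation, which amounts to $H=\infty$. They obtain polynomial bias orders in general and exact unbiasedness for affine bias functions, the latter in line with MacKinnon and Smith (1998).

In this article, we show that Theorem 2 of GKOV does not hold, and we prove a corrected statement, which necessarily differs from theirs. Section 2 recalls their assumptions. Section 3 gives a direct proof of consistency, two counterexamples to PT-unbiasedness and a bias bound for finite $n$, $p$ and $H$. Section 4 treats logistic regression. No result of GKOV is used.

Several of the ideas are borrowed. Our first example of bias is a bounded variant of the normal variance example of Forneron and Ng (2018), chosen so that all the assumptions of GKOV hold. Arguing directly from the matching equation is standard, and Zhang et al. (2022) do so for $H=\infty$. To handle finite $H$, we replace one simulated sample by an independent copy, which is the stability argument of learning theory (Bousquet and Elisseeff, 2002).

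## 2. Mathematical Setup

Let $\theta_0\in\Theta\subset\mathbb R^p$, and let $\omega_0,\dots,\omega_H$ be independent and identically distributed seeds. We write $\hat\pi(\theta,\omega)$ for the initial estimator computed on the sample of size $n$ generated from the parameter $\theta$ and the seed $\omega$. The observed sample corresponds to $(\theta_0,\omega_0)$. We decompose
$$
\hat\pi(\theta,\omega)=\theta+d(\theta)+v(\theta,\omega),\qquad \mathbb E[v(\theta,\omega)]=0,
$$
and set $v_h(\theta)=v(\theta,\omega_h)$. A bar denotes an average over $h=1,\dots,H$. The dependence on $n$ is usually suppressed, and all functions and suprema are taken to be measurable. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

The IB sequence is $\hat\theta^{(k)}=T(\hat\theta^{(k-1)})$, where
$$
T(\theta)=\theta+\hat\pi(\theta_0,\omega_0)-\frac1H\sum_{h=1}^H\hat\pi(\theta,\omega_h).
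$$
As in Appendix B of GKOV, the seeds are the same at every iteration and $T$ is assumed to have a fixed point in $\Theta$. In our positive results, $\hat\theta$ is any measurable function of the seeds that is almost surely such a fixed point. With $\Delta=\hat\theta-\theta_0$, the equation $T(\hat\theta)=\hat\theta$ reads
$$
\Delta+d(\hat\theta)-d(\theta_0)=v_0(\theta_0)-\bar v(\hat\theta). \tag{1}
$$

The next four assumptions are those of GKOV, with their labels.

**Assumption A.** The set $\Theta$ is convex and compact, $\theta_0$ is an interior point, and $T$ has no fixed point outside $\Theta$.

**Assumption B.** For each $\theta\in\Theta$, the coordinates of $\mathbb E[\hat\pi(\theta,\omega)]$ are finite and converge as $n\to\infty$.

**Assumption C.** The noise $v(\theta,\omega)$ has finite second moments. For some $\alpha>0$ with $p^{1/2}n^{-\alpha}\to0$, its coordinates satisfy $[v(\theta,\omega)]_j=\mathcal O_{\rm p}(n^{-\alpha})$ for each $\theta\in\Theta$ and each $j$.

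**Assumption D\*.** The bias function is
$$
d(\theta)=M\theta+s+c(n)+L(n)\theta+r(\theta),
$$
where $M\theta+s$ is the asymptotic bias and $r$ is the nonlinear part of the finite sample bias. Moreover:

1. $\|M\|_F<1$, and $B=I+M+L(n)$ is invertible for large $n$.
2. $L_{jl}(n)=\mathcal O(n^{-\beta})$ and $r_j(\theta)=\mathcal O(n^{-\gamma})$ for each $\theta,j,l$, where $\beta,\gamma>0$, $p^{3/2}n^{-\beta}\to0$ and $p^2n^{-\gamma}\to0$.
3. $r$ is continuously differentiable for large $n$, and $p^{1/2}\max_jc_j(n)\to0$.

The statement under study is the following.

**Claim** (GKOV, Theorem 2). *Under Assumptions A, B, C and D\*, for every $H\ge1$, the estimator $\hat\theta$ satisfies $\|\hat\theta-\theta_0\|=o_{\rm p}(1)$ and is PT-unbiased.*

The orders above are stated separately for each $\theta$ and each coordinate. However, the consistency proof of GKOV (Proposition 2) applies them to a supremum over $\Theta$ of Euclidean norms. We record the uniform reading as a separate assumption.

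**Assumption E.** The bounds in Assumptions C and D\* are uniform, in that $\limsup_n\|M\|_F<1$ and
$$
\sup_{\theta,j}\big|[v(\theta,\omega)]_j\big|=\mathcal O_{\rm p}(n^{-\alpha}),\qquad
\max_{j,l}|L_{jl}(n)|=\mathcal O(n^{-\beta}),\qquad
\sup_{\theta,j}|r_j(\theta)|=\mathcal O(n^{-\gamma}).
$$

**Remark A.** In each of our counterexamples, for every $n$ and every value of the seeds, $T$ is a contraction of $\mathbb R^p$ that maps $\Theta$ into itself. By Banach's theorem, $T$ has exactly one fixed point in $\mathbb R^p$, this point lies in $\Theta$, and the IB sequence converges to it from every starting value. This verifies the last part of Assumption A and leaves no ambiguity in the definition of $\hat\theta$.

## 3. Main Results

We examine the two conclusions of the Claim in Sections 3.1 and 3.2, and give a replacement for the second in Section 3.3. Under Assumption D\*, equation (1) becomes
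$$
B\Delta=v_0(\theta_0)-\bar v(\hat\theta)-\{r(\hat\theta)-r(\theta_0)\}. \tag{2}
$$

### 3.1. Consistency

Under the uniform reading, the first conclusion holds and comes with a rate.

**Theorem 1.** *Under Assumptions A, B, C, D\* and E, for every $H\ge1$,*
$$
\|\hat\theta-\theta_0\|=\mathcal O_{\rm p}\big(p^{1/2}n^{-\min(\alpha,\gamma)}\big)=o_{\rm p}(1).
$$

*Proof.* We have $\|L(n)\|\le p\max_{j,l}|L_{jl}(n)|\to0$. Hence there is a $\kappa>0$ such that $\|M+L(n)\|\le1-\kappa$ for large $n$. By (2),
$$
\kappa\|\Delta\|\le\|B\Delta\|\le\|v_0(\theta_0)\|+\frac1H\sum_{h=1}^H\sup_\Theta\|v_h\|+2\sup_\Theta\|r\|.
$$
By Assumption E, the right-hand side is $\mathcal O_{\rm p}(p^{1/2}n^{-\alpha})+\mathcal O(p^{1/2}n^{-\gamma})$. Both rates tend to zero by Assumptions C and D\*. ∎

The next result, proved in Appendix A, shows that Assumption E cannot simply be omitted.

**Proposition 1.** *There is a model with $p=\lceil n^{1/2}\rceil$ and $H=1$ that satisfies Assumptions A, B, C and D\*, and in which $\Pr(\|\hat\theta-\theta_0\|\ge1)\ge1/4$ for every $n$.*

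### 3.2. Phase Transition Unbiasedness

The second conclusion of the Claim fails under either reading of the assumptions.

**Theorem 2.** *There are models with $p=1$ that satisfy Assumptions A, B, C, D\* and E, have the sample mean as initial estimator, and behave as follows for all $n,H\ge1$.*

1. *In the first, $d=0$ and*
$$
\frac1{18nH}\le\mathbb E[\hat\theta]-\theta_0\le\frac1{6nH}.
$$
2. *In the second, $\gamma>0$ is arbitrary, the noise $v$ does not depend on $\theta$, and*
$$
\frac1{162\,n^{1+\gamma}}\le\theta_0-\mathbb E[\hat\theta]\le\frac1{6\,n^{1+\gamma}}.
$$
*These last bounds also hold for $H=\infty$.*

*In particular, the Claim is false.*

The first part alone refutes the Claim, so we prove it here. The second is proved in Appendix A.

*Proof of part 1.* Let $X_i=\theta U_i$ for $i=1,\dots,n$, where the seed consists of independent variables $U_i$, uniform on $[1/2,3/2]$. Take $\theta_0=1$ and $\Theta=[-3,3]$. Let $W_h$ be the mean of the $U_i$ in the seed $\omega_h$. Then $\hat\pi(\theta,\omega_h)=\theta W_h$, so
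$$
d=0,\qquad \sup_\Theta|v_h|=3|W_h-1|=\mathcal O_{\rm p}(n^{-1/2}).
$$
Assumptions B, C, D\* and E follow. The map $T(\theta)=W_0+(1-\bar W)\theta$ is $1/2$-Lipschitz and sends $\Theta$ into itself. By Remark A, Assumption A holds and
$$
\hat\theta=W_0/\bar W.
$$
The variables $W_0$ and $\bar W$ are independent with mean one, and $1/w=2-w+(w-1)^2/w$. Therefore
$$
\mathbb E[\hat\theta]-1=\mathbb E\left[\frac1{\bar W}\right]-1=\mathbb E\left[\frac{(\bar W-1)^2}{\bar W}\right].
$$
The bounds follow from $2/3\le1/\bar W\le2$ and $\operatorname{var}(\bar W)=1/(12nH)$. ∎

Since $d=0$ in this model, it also contradicts the finite $H$ statements of Guerrier et al. (2020a,b) mentioned in Section 1.

**Remark B.** The argument for PT-unbiasedness in GKOV (Proposition 3) fails at three separate steps.

1. When taking expectations, it sets $\mathbb E[\bar v(\hat\theta)]$ to zero. The noise is centred at each fixed $\theta$, but $\hat\theta$ depends on the same seeds. In the first model, $\mathbb E[\bar v(\hat\theta)]=-\mathbb E[\Delta]\ne0$.
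2. Its induction gives the root mean square of a coordinate of $\Delta$ the order $pn^{-\gamma}$ obtained for its mean. In the second model, the root mean square has exact order $n^{-1/2}$ whatever the value of $\gamma$.
3. It ends with their Lemma 1. That lemma states that $f(n)$ is eventually zero if $0<g(n)\to0$ and $|f(n)|\le M_\delta\, g(n)^\delta$ for all $\delta\in\mathbb N$ and all $n\ge n^*$, with $n^*$ independent of $\delta$. However, $0<e^{-n}\le\delta!\,n^{-\delta}$ for all $\delta\in\mathbb N$ and all $n\ge1$.

What remains true is an exact criterion.

**Proposition 2.** *Under Assumptions A, B and D\*, for all large $n$ and all $H\ge1$,*
$$
\mathbb E[\hat\theta]-\theta_0=-B^{-1}\,\mathbb E\big[\bar v(\hat\theta)+r(\hat\theta)-r(\theta_0)\big].
$$
*Hence $\hat\theta$ is PT-unbiased if and only if the expectation on the right is eventually zero. This is the case if $r=0$ and $v(\theta,\omega)$ does not depend on $\theta$.*

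*Proof.* In (2), the terms $\Delta$ and $r(\hat\theta)$ are bounded by compactness, and $v_0(\theta_0)$ is integrable with mean zero. Thus $\bar v(\hat\theta)$ is integrable, and taking expectations gives the identity. If $v$ does not depend on $\theta$, then $\bar v(\hat\theta)=\bar v(\theta_0)$ has mean zero. ∎

Each model of Theorem 2 satisfies exactly one of the last two conditions, so neither condition suffices alone.

### 3.3. Order of the Bias

We now bound the bias by quantities that measure the failure of these two conditions. The asymptotic bias need no longer be affine.

**Assumption F.** The set $\Theta$ is convex and compact. There are $\kappa\in(0,1]$, $\rho,\sigma\ge0$ and $\lambda\in[0,\kappa/4]$, possibly depending on $n$, such that for all $\theta,\theta'\in\Theta$:

1. The function $d$ is continuously differentiable, and its Jacobian $J$ satisfies
$$
\|J(\theta)\|\le1-\kappa,\qquad\|J(\theta)-J(\theta_0)\|\le\rho\|\theta-\theta_0\|.
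$$
2. For nonnegative functions $S,\Lambda$ of the seed with $\mathbb E[S^2]\le\sigma^2$ and $\mathbb E[\Lambda^2]\le\lambda^2$,
$$
\|v(\theta,\omega)\|\le S(\omega),\qquad\|v(\theta,\omega)-v(\theta',\omega)\|\le\Lambda(\omega)\|\theta-\theta'\|.
$$

Here $\sigma$ is the size of the noise, $\lambda$ its sensitivity to $\theta$, and $\rho$ the curvature of the bias function. Assumption F does not follow from those of GKOV. In particular, it excludes initial estimators that are discontinuous in $\theta$, which Theorem 1 and Proposition 2 allow.

**Theorem 3.** *For all $n$, $p$ and $H$ for which Assumption F holds,*
$$
\mathbb E\big[\|\hat\theta-\theta_0\|^2\big]\le\frac{4\sigma^2}{\kappa^2}
\qquad\text{and}\qquad
\big\|\mathbb E[\hat\theta]-\theta_0\big\|\le\frac{20\lambda\sigma}{\kappa^2H}+\frac{2\rho\sigma^2}{\kappa^3}.
$$

The proof is in Appendix B. The bias bound is zero when $\lambda=\rho=0$. If $\kappa$ stays away from zero and $\sigma,\lambda=\mathcal O(\sqrt{p/n})$, it gives a bias of order
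$$
\mathcal O\Big(\frac p{nH}+\frac{\rho\,p}n\Big).
$$

Both terms of Theorem 3 are attained, up to constants, in the models of Theorem 2. In the first, for $n\ge2$, we can take $\kappa=1$, $\rho=0$, $\lambda=(12n)^{-1/2}$ and $\sigma=3\lambda$, and the bound is $5/(nH)$. In the second, we can take $\kappa=1/2$, $\rho=n^{-\gamma}/2$, $\lambda=0$ and $\sigma=(12n)^{-1/2}$, and the bound is $\frac23n^{-1-\gamma}$.

**Remark C.** Some additional condition, such as a small $\lambda$, is needed for the bias to be of smaller order than the noise. Appendix A gives a model that satisfies Assumptions A, B, C, D\* and E with $d=0$ and $\alpha=1/2$, and whose bias is at least $n^{-1/2}/(18H)$.

## 4. Application: Logistic Regression Model

GKOV apply their method to logistic regression, with and without a random intercept. In these models, changing the estimator cannot restore PT-unbiasedness. The reason is a version of the classical argument on estimable functions of a binomial probability (see e.g. Lehmann and Casella, 1998, Chapter 2).

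Let $\mu(z)=1/(1+e^{-z})$, and fix covariates $x_1,\dots,x_n\in\mathbb R^p$. Let $b=(b_1,\dots,b_n)$ be a random vector with a fixed law. Given $b$, the responses $Y_i\in\{0,1\}$ are independent with means $\mu(x_i^T\theta+b_i)$. The ordinary model has $b=0$. In the random intercept model, $b$ is Gaussian and constant within clusters.

**Proposition 3.** *Let $\tilde\theta$ be any function of $Y$ and of auxiliary seeds that are independent of $Y$ and whose law does not depend on $\theta$. The set of $\theta\in\mathbb R^p$ at which $\mathbb E_\theta[\tilde\theta]$ exists and equals $\theta$ has Lebesgue measure zero.*

*Proof.* Suppose that the set is not empty. Every $y\in\{0,1\}^n$ has positive probability under every $\theta$. Hence $g(y)=\mathbb E[\tilde\theta_1\mid Y=y]$, which does not depend on $\theta$, is finite for each $y$. It follows that
$$
m(\theta)=\mathbb E_\theta[\tilde\theta_1]=\sum_y g(y)\,\mathbb E\Big[\prod_{i=1}^n\mu\big((2y_i-1)(x_i^T\theta+b_i)\big)\Big]
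$$
is bounded and continuous on $\mathbb R^p$.

On the strip $|\operatorname{Im}z|<\pi/2$ we have $\operatorname{Re}e^{-z}>0$, so $\mu$ is holomorphic there and $|\mu|\le1$. Fix $\theta_2,\dots,\theta_p$. Each product above is holomorphic in $\theta_1$ and bounded by one on a strip around the real axis that does not depend on $b$. Its expectation is therefore holomorphic on that strip.

Thus $\theta_1\mapsto m(\theta)-\theta_1$ is real analytic. It is unbounded, hence not identically zero, so it has at most countably many zeros. Fubini's theorem completes the proof. ∎

For fixed $p$, a countable union over $n$ shows that any sequence of estimators is PT-unbiased on at most a null set of parameters. This is compatible with the simulations of GKOV, which indicate a substantial bias reduction but cannot distinguish a small bias from zero.

## Appendix A: The Remaining Counterexamples

*Proof of Proposition 1.* Let $\Theta$ be the closed ball of radius $2$ around $\theta_0=0$, and put $\varepsilon=1/p$. A seed consists of a uniform sign $\xi$ and an independent vector $u$, uniform on $\{\pm p^{-1/2}\}^p$. Define
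$$
\hat\pi(\theta,\omega)=\theta+\xi\{(1-\varepsilon)u^T\theta+\varepsilon\}u.
$$
The sample is this vector followed by $n-p$ zeros. Since $\xi$ is centred, $d=0$, which gives Assumptions B and D\*. For all $\theta\in\Theta$ and all $j$,
$$
\mathbb E\big[[v(\theta,\omega)]_j^2\big]=\frac1p\left\{\frac{(1-\varepsilon)^2\|\theta\|^2}p+\varepsilon^2\right\}\le\frac5{p^2}\le\frac5n,
$$
so Assumption C holds with $\alpha=1/2$. Writing $\omega_h=(\xi_h,u_h)$, we have
$$
T(\theta)=\varepsilon(\xi_0u_0-\xi_1u_1)-(1-\varepsilon)\xi_1u_1u_1^T\theta.
$$
This map is $(1-\varepsilon)$-Lipschitz, and $\|T(\theta)\|\le2\varepsilon+2(1-\varepsilon)=2$ on $\Theta$. Remark A gives Assumption A.

When $\xi_1=-1$, multiplying $T(\hat\theta)=\hat\theta$ by $u_1^T$ yields
$$
u_1^T\hat\theta=1+\xi_0u_1^Tu_0.
$$
The last term is symmetric and independent of $\xi_1$. Hence $\|\hat\theta\|\ge u_1^T\hat\theta\ge1$ with probability at least $1/4$. ∎

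*Proof of Theorem 2, part 2.* Keep the variables $U_i$ and $W_h$ of part 1. Let $\psi(\theta)=\sin^2(\theta/2)$, and define fixed covariates by $z_1+\dots+z_n=n^{1-\gamma}$ for all $n\ge1$. Consider the regression model
$$
X_i=\theta+z_i\psi(\theta)+U_i-1,\qquad\theta_0=0,\qquad\Theta=[-2,2].
$$
For the sample mean, $d=r=n^{-\gamma}\psi$ and $v_h=W_h-1$, so Assumptions B, C, D\* and E hold. With $Z=W_0-\bar W\in[-1,1]$, we have
$$
T(\theta)=Z-n^{-\gamma}\psi(\theta).
$$
Since $|\psi'|\le1/2$ and $0\le\psi\le1$, Remark A gives Assumption A.

From $Z=\hat\theta+n^{-\gamma}\psi(\hat\theta)$ and $0\le\psi(\theta)\le|\theta|/2$, we obtain
$$
-\mathbb E[\hat\theta]=n^{-\gamma}\,\mathbb E[\psi(\hat\theta)],\qquad\tfrac23|Z|\le|\hat\theta|\le2|Z|.
$$
On $\Theta$ we have $\theta^2/6\le\psi(\theta)\le\theta^2/4$, because $\sqrt{2/3}<\sin1\le(\sin x)/x\le1$ for $0<x\le1$. Hence
$$
\tfrac2{27}\,\mathbb E[Z^2]\le\mathbb E[\psi(\hat\theta)]\le\mathbb E[Z^2].
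$$
Finally, $\mathbb E[Z^2]=(1+1/H)/(12n)$ lies between $1/(12n)$ and $1/(6n)$, which gives both bounds. For $H=\infty$, replace $\bar W$ by $1$. ∎

*Proof of Remark C.* Let $\theta_0=0$, $\Theta=[-2,2]$ and $\phi(t)=\max\{0,\min(1+t,3)\}$. The seed $\omega_h$ is a single variable $V_h$, uniform on $[1/2,3/2]$. Let every observation, and hence the sample mean, equal
$$
\theta+n^{-1/2}(V_h-1)\,\phi(n^{1/2}\theta).
$$
Then $d=0$ and $|v|\le\frac32n^{-1/2}$. The map
$$
T(\theta)=n^{-1/2}\big\{V_0-1-(\bar V-1)\phi(n^{1/2}\theta)\big\}
$$
is $1/2$-Lipschitz with values in $\Theta$, so Assumptions A, B, C, D\* and E hold. Since $V_0/\bar V\in[1/3,3]$, substitution shows that the fixed point is $\hat\theta=n^{-1/2}(V_0/\bar V-1)$. Part 1 of Theorem 2, with sample size one, gives $\mathbb E[V_0/\bar V]-1\ge1/(18H)$. ∎

## Appendix B: Proof of the Bias Bound

*Proof of Theorem 3.* Write $S_h=S(\omega_h)$, $\Lambda_h=\Lambda(\omega_h)$ and $\pi(\theta)=\theta+d(\theta)$. Since $\Theta$ is convex, $d$ is $(1-\kappa)$-Lipschitz, so
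$$
\|\pi(\theta)-\pi(\theta')\|\ge\kappa\|\theta-\theta'\|\qquad\text{for }\theta,\theta'\in\Theta. \tag{B.1}
$$
By (1) and (B.1), $\kappa\|\Delta\|\le S_0+\bar S$. Minkowski's inequality then gives $\mathbb E[\|\Delta\|^2]\le4\sigma^2/\kappa^2$.

Integrating $J$ along the segment from $\theta_0$ to $\hat\theta$ gives
$$
\|d(\hat\theta)-d(\theta_0)-J(\theta_0)\Delta\|\le\tfrac\rho2\|\Delta\|^2.
$$
Taking expectations in (1), we obtain
$$
\kappa\|\mathbb E[\Delta]\|\le\big\|\{I+J(\theta_0)\}\mathbb E[\Delta]\big\|\le\big\|\mathbb E[\bar v(\hat\theta)]\big\|+\frac{2\rho\sigma^2}{\kappa^2}. \tag{B.2}
$$

It remains to bound $\mathbb E[\bar v(\hat\theta)]$. Let $\omega'$ be a further independent seed, and put $S'=S(\omega')$. For $1\le h\le H$, let $\hat\theta^{[h]}$ be the estimator computed with $\omega'$ in place of $\omega_h$. It is independent of $\omega_h$, so
$$
\mathbb E[v_h(\hat\theta^{[h]})]=0. \tag{B.3}
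$$
Both estimators match the same observed value $\hat\pi(\theta_0,\omega_0)$. Subtracting their equations gives
$$
\pi(\hat\theta)-\pi(\hat\theta^{[h]})+\bar v(\hat\theta)-\bar v(\hat\theta^{[h]})=\frac{v(\hat\theta^{[h]},\omega')-v_h(\hat\theta^{[h]})}H.
$$
By (B.1), it follows that
$$
(\kappa-\bar\Lambda)\,\|\hat\theta-\hat\theta^{[h]}\|\le\frac{S_h+S'}H.
$$
Let $G=\{\bar\Lambda>\kappa/2\}$. Using the Lipschitz bound on $v_h$ outside $G$, and the bound $\|v_h\|\le S_h$ on $G$, we get
$$
\|v_h(\hat\theta)-v_h(\hat\theta^{[h]})\|\le\frac{2\Lambda_h(S_h+S')}{\kappa H}+2S_h\mathbf 1_G.
$$
We take expectations and average over $h$. By (B.3) and the Cauchy–Schwarz inequality,
$$
\big\|\mathbb E[\bar v(\hat\theta)]\big\|\le\frac{4\lambda\sigma}{\kappa H}+2\,\mathbb E[\bar S\mathbf 1_G]. \tag{B.4}
$$

Since $\mathbb E[\bar\Lambda]\le\lambda\le\kappa/4$ and $\operatorname{var}(\bar\Lambda)\le\lambda^2/H$, Chebyshev's inequality gives $\Pr(G)\le16\lambda^2/(\kappa^2H)$. Centring $\bar S$ and using $\operatorname{var}(\bar S)\le\sigma^2/H$, we find
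$$
\mathbb E[\bar S\mathbf 1_G]\le\sigma\Pr(G)+\{\operatorname{var}(\bar S)\Pr(G)\}^{1/2}
\le\frac{16\lambda^2\sigma}{\kappa^2H}+\frac{4\lambda\sigma}{\kappa H}
\le\frac{8\lambda\sigma}{\kappa H}.
$$
The right-hand side of (B.4) is therefore at most $20\lambda\sigma/(\kappa H)$. Substituting this into (B.2) and dividing by $\kappa$ proves the theorem. ∎
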